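\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{boxed}
\newfloat{procedure}{thp}{lop}
\floatname{procedure}{Procedure}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}

\title{Semiparametric inference for impulse response functions under long memory: the exact trade-off between smoothness and mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the impulse response to a discrete treatment can be estimated at the parametric rate from one persistent time series. The $p$ controls may react to past treatments and outcomes, and their distribution is unrestricted. The outcome regression and the propensity score have H\"older exponents $s_\mu$ and $s_e$. The $\beta$-mixing coefficients are at most of order $k^{-\phi}$, for any $\phi>0$. We construct an estimator that is asymptotically equivalent to the oracle estimator whenever
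\[
\max(s_\mu,s_e)+\min(\phi,1)\,\min(s_\mu,s_e)>p/2,
\]
and we prove that no estimator is uniformly $\sqrt T$-consistent when the inequality is strictly reversed. We also find the minimax exponent everywhere below this frontier. Summable mixing therefore requires no more smoothness than independent sampling does, while long memory requires strictly more. The estimator combines predictable local polynomial matching with one pass of stochastic gradient descent.
\end{abstract}

\noindent\textit{JEL codes:} C14, C22, C32

\section{Introduction}
Many of the series that matter most for policy forget their past slowly. Inflation and interest rates are persistent, and the autocorrelations of order flow decay like a small power of the lag (Bouchaud et al., 2018). Such variables are the natural controls in an impulse response analysis, and they react to earlier treatments and outcomes. Linear local projections (Jord\`a, 2005) can be made robust to both persistence and feedback (Montiel Olea and Plagborg-M{\o}ller, 2021). This paper asks how much of that robustness survives when no functional form is imposed.

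Ballinari and Wehrli (2024), henceforth BW, estimate the impulse response function (IRF) by the double/debiased machine learning (DML) method of Chernozhukov et al.\ (2018). Their theory has two main requirements. The product of the two nuisance estimation errors must be $o(T^{-1/2})$, and the mixing coefficients must decay faster than $1/k$. They point out that the second requirement excludes persistent processes whose coefficients decay like $k^{-\phi}$ with $\phi<1$. Other sufficient conditions for DML with dependent data are given by Semenova et al.\ (2023), Ciganovic et al.\ (2026), Gon\c{c}alves et al.\ (2026) and Yu et al.\ (2026). Sufficient conditions leave open which restrictions belong to the method and which to the problem.

We answer this question for H\"older classes. With $p$ controls and smoothness exponents $s_\mu$ and $s_e$, put
\begin{equation}\label{eq:kappa}
\sigma_+=\frac{\max(s_\mu,s_e)}{p},\quad
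\sigma_-=\frac{\min(s_\mu,s_e)}{p},\quad
\kappa=\min\left\{\sigma_++\sigma_-,\ \frac{\sigma_++(1+2\phi)\sigma_-}{1+2(1+\phi)\sigma_-}\right\}.
\end{equation}
Theorems \ref{thm:single} and \ref{thm:lower} show that the minimax rate is $T^{-\min(\kappa,1/2)+o(1)}$. This holds for the effect averaged over the sample dates. It also holds for the population IRF when, as in BW, the oracle estimator is $\sqrt T$-consistent for it. We have $\kappa>1/2$ exactly when
\begin{equation}\label{eq:frontier}
\sigma_++\min(\phi,1)\,\sigma_->1/2,
\end{equation}
and our estimator is then equivalent to the oracle and gives Gaussian confidence intervals. With equal smoothness $s$ and $\phi\le1$, the condition reads $s>p/(2+2\phi)$.

The closest results concern independent data. There the threshold is $\sigma_++\sigma_-=1/2$, under regularity conditions on the covariate density (Robins et al., 2008, 2009; Liu et al., 2017). Newey and Robins (2018) introduced the device of fitting undersmoothed nuisance estimators on separate samples, which we use. Van der Laan et al.\ (2024) obtain the one-sided sufficient condition $\sigma_+>1/2$ by calibration. For dependent data, Deb and Mukherjee (2024) find a trade-off between mixing and complexity in function estimation. That feedback causes bias is classical (Nickell, 1981). Mikusheva and S{\o}lvsten (2023) and Lin et al.\ (2023) study its cost in linear models with many regressors. To our knowledge, the frontier \eqref{eq:frontier} and the exponent \eqref{eq:kappa} are new. Borrowed tools are credited where they appear.

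Section \ref{sec:setup} defines the model and Section \ref{sec:estimation} develops the estimator. Section \ref{sec:lower} gives the lower bound, Section \ref{sec:comparison} compares the result with DML, and Section \ref{sec:conclusion} lists open questions. The Appendix contains all proofs.

\section{Notation and identification}\label{sec:setup}
\subsection{Notation}
Fix a horizon $h\in\mathbb N_0$. Let $Z_t=(Y_{t+h},X_t,D_t)$, $t\in\mathbb Z$, be strictly stationary, with outcome $Y_{t+h}\in[-1,1]$, controls $X_t\in[0,1]^p$ and treatment $D_t\in\{0,1\}$. We observe $Z_1,\dots,Z_T$. Let $\G_t$ be generated by $X_t$ and $\{(Y_u,X_u,D_u):u<t\}$. Fix $B\ge1$, $0<\eta<1/2$ and $s_\mu,s_e,\phi>0$.

\begin{assumption}\label{ass:exo}
There are functions $\mu_0$ and $e_0$, with $\eta\le e_0\le1-\eta$, such that
\[
\Pr(D_t=1\mid\G_t)=e_0(X_t),\qquad \E[Y_{t+h}\mid\G_t,D_t]=\mu_0(D_t,X_t).
\]
\end{assumption}

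This is the sequential exogeneity condition of BW (their Assumption 5), together with overlap. Future controls may depend on the current treatment and outcome in any way.

\begin{assumption}\label{ass:smooth}
The functions $\mu_0(0,\cdot)$ and $\mu_0(1,\cdot)$ are $s_\mu$-smooth and $e_0$ is $s_e$-smooth. A function on $[0,1]^p$ is $s$-smooth if its partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $B$, and those of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $B$.
\end{assumption}

\begin{assumption}\label{ass:mix}
Let $\beta(k)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. Then $\beta(k)\le Bk^{-\phi}$ for all $k\ge1$.
\end{assumption}

We call $\phi<1$ the long memory case. Nothing is assumed about the distribution of $X_t$. This matters in applications, since controls that include lagged treatments or policy rates have no density.

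Let $\PP$ be the set of laws satisfying Assumptions \ref{ass:exo}--\ref{ass:mix}. We write $L=\log T$. Constants $C$ may change from line to line and, outside the lower bound, depend only on $(p,h,s_\mu,s_e,\phi,B,\eta)$. Inequalities are asserted for large $T$, and the symbols $O_p$ and $o_p$ are uniform over the class in question.

\subsection{Identification}
With $\tau(x)=\mu_0(1,x)-\mu_0(0,x)$, the sample and population IRFs are
\[
\theta_T=\frac1T\sum_{t=1}^T\tau(X_t),\qquad \theta_0=\E[\tau(X_t)].
\]
Under unconfoundedness both are average causal effects (Rambachan and Shephard, 2021). Our proofs do not use this interpretation.

Under long memory, $\theta_T$ may approach $\theta_0$ more slowly than $T^{-1/2}$, whether or not the nuisance functions are known. We therefore study $\theta_T$ on $\PP$, and $\theta_0$ on
\[
\PP_0=\{P\in\PP:\ T\,\Var(\theta_T)\le B\}.
\]
The class $\PP_0$ contains all laws in $\PP$ with a constant effect. Boundedness of $T\,\Var(\theta_T)$ also follows from the short memory condition that BW place on the oracle score (their Assumption 3).

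\section{Estimation}\label{sec:estimation}
We begin with known nuisance functions. We then estimate them from independent stretches of the process, where a \emph{stretch} is the collection of $Z_t$ over an interval of dates. Finally we pass to a single series.

\subsection{An oracle estimator}
Fix an arm $d\in\{0,1\}$. Write $W_t=1\{D_t=d\}$, $\pi(x)=\Pr(W_t=1\mid X_t=x)$, $\gamma=1/\pi$ and $\mu=\mu_0(d,\cdot)$. A subscript $t$ on these functions means evaluation at $X_t$. The doubly robust score and the oracle estimator are
\[
g_t^{(d)}=\mu_t+W_t\gamma_t(Y_{t+h}-\mu_t),\qquad
\tilde\theta=\frac1T\sum_{t=1}^T\big(g_t^{(1)}-g_t^{(0)}\big).
\]
Thus $\tilde\theta-\theta_T=T^{-1}\sum_t\xi_t$, where
\[
\xi_t=\Big(\frac{D_t}{e_0(X_t)}-\frac{1-D_t}{1-e_0(X_t)}\Big)\big(Y_{t+h}-\mu_0(D_t,X_t)\big).
\]

\begin{theorem}\label{thm:oracle}
We have $\tilde\theta-\theta_T=O_p(T^{-1/2})$ on $\PP$. Let $V=\sum_{|k|\le h}\Cov(\xi_0,\xi_k)$. Along any sequence of laws in $\PP$ with $V$ bounded away from zero,
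\[
\sqrt{T/V}\,(\tilde\theta-\theta_T)\overset{d}{\to}\mathcal N(0,1).
\]
\end{theorem}

This is a standard martingale argument. It shows that long memory does no harm as long as the nuisance functions are known.

\subsection{The estimator with multiple independent stretches}\label{sec:independent}
In this subsection $\sigma_+\le1/2$. We are given an \emph{evaluation stretch} of length at most $T$ and $N$ \emph{training blocks}, which are stretches of length $n=\lfloor T/(8N)\rfloor$. The number $N$ is specified below and grows like a power of $L$.

Three difficulties shape the construction. First, ordinary regression weights depend on later controls, and through them on the noise that they multiply. We avoid the resulting bias by letting each local fit take at most one observation from each block, at a stopping time. Second, a long spell in one region could put heavy weight on a few training observations. We prevent this by thinning the observations that each date may use. Third, the evaluation stretch may enter regions that the training blocks never visited. At those dates we learn from the evaluation stretch itself.

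\paragraph{Cubes and leverage.}
At level $j$, partition $[0,1]^p$ into $K_j=2^{pj}$ dyadic cubes. Let $j^*$ be the largest level with $K_j\le T$, and $j_*$ the largest with $K_j\le T^{1/(1+2(1+\phi)\sigma_-)}$. Write $K_*=K_{j_*}$.

For a cube $Q$ of level $j$ with lower corner $x_Q$, let $\psi_Q(x)\in\mathbb R^\nu$ list the monomials of degree at most $p/2$ in $2^j(x-x_Q)$, divided by $\sqrt\nu$. Then $1/\nu\le\|\psi_Q\|^2\le1$ on $Q$. For a list $U$ of dates whose controls lie in $Q$, define
\[
G_U=T^{-1}I+\sum_{s\in U}\psi_Q(X_s)\psi_Q(X_s)',\qquad
\lev_U(x)=\psi_Q(x)'G_U^{-1}\psi_Q(x).
\]
Put $q=\lfloor\nu\log_2(1+T^2)\rfloor+1$. Adding a date with leverage at least one multiplies $\det G_U$ by at least two, while $\det G_U/\det G_\emptyset\le(1+T^2)^\nu$. A list built by such additions therefore has fewer than $q$ members.

\paragraph{Ranks.}
Cut the evaluation stretch into consecutive blocks of length $n$, the last possibly shorter. For each block, level and cube, keep lists $U_1,U_2,\dots$, which start empty. When $X_t$ falls in the cube, its \emph{rank} $i_t$ is the least $i$ with $\lev_{U_i}(X_t)\ge1$, and $t$ is added to $U_i$. The rank depends only on the controls up to date $t$. It counts, roughly, how often the block has already supplied enough information to evaluate a polynomial at $X_t$. This layering adapts a pigeonhole argument of Russo and Van Roy (2013).

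Procedure \ref{proc:attempt} describes one local fit, which we call an \emph{attempt}. An attempt has a level, a type ($\pi$ or $\mu$) and $q$ training blocks of its own. It is run for every evaluation date.

\begin{procedure}[H]
\caption{An attempt at level $j$, run for date $t$}\label{proc:attempt}
Let $Q$ be the cube of level $j$ that contains $X_t$, and $i_t$ the rank at that level. A training date $s$ is \emph{visible} to $t$ if $\vartheta_{ts}\le L^2/i_t$, where the $\vartheta_{ts}$ are independent uniform random numbers on $[0,1]$. Start with $U=\emptyset$.
\begin{enumerate}
\item While $\lev_U(X_t)>q$, open the next block. Add to $U$ its first visible date $s$ with $X_s\in Q$ and $\lev_U(X_s)\ge1$. For type $\mu$, require also $W_s=1$. If the block has no such date, stop: the attempt \emph{fails}.
\item Once $\lev_U(X_t)\le q$, the attempt \emph{succeeds}. With $w_{ts}=\psi_Q(X_t)'G_U^{-1}\psi_Q(X_s)$, it returns $\sum_{s\in U}w_{ts}W_s$ for type $\pi$ and $\sum_{s\in U}w_{ts}Y_{s+h}$ for type $\mu$.
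\end{enumerate}
\end{procedure}

Since $|U|<q$, the blocks do not run out. A \emph{replicate} is a sequence of attempts of one type: one at each level $j^*,j^*-1,\dots,j_*+1$, followed by $r=\lceil2L/\eta\rceil$ attempts at level $j_*$. For each date it returns the value of its first successful attempt, or zero if there is none.

Let $m=\lceil L^{13}\rceil$. Let $\Phi(x)$ stack the vectors $1\{x\in Q\}\psi_Q(x)$ over all cubes of levels $0,\dots,j_*$. Procedure \ref{proc:nuisance} assembles the nuisance estimates.

\begin{procedure}[H]
\caption{Nuisance estimates for one arm}\label{proc:nuisance}
\begin{enumerate}
\item Run $r$ pilot attempts of each type at level $j_*$. A date is \emph{covered} if all $2r$ succeed.
\item At covered dates, let $\hat\mu_t$ be the average of $m$ replicates of type $\mu$. Let each of $\hat\pi_{1t},\dots,\hat\pi_{rt}$ be the average of $m$ further replicates of type $\pi$. Put
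\[
\hat\gamma_t=\sum_{i=0}^{r-1}P_{it},\qquad P_{it}=\prod_{l=1}^{i}(1-\hat\pi_{lt}),\qquad P_{0t}=1.
\]
\item Process the uncovered dates in time order, separately in each residue class modulo $h+1$. Start from $v=0$ and use the step size $\alpha=K_*^{-2\sigma_-}$. At date $t$ compute $\hat f_t=v'\Phi(X_t)$ and set
\[
\begin{array}{lll}
(\hat\mu_t,\hat\gamma_t)=(0,\hat f_t),& R_t=1-W_t\hat f_t,&\text{if }s_e\le s_\mu,\\[2pt]
(\hat\mu_t,\hat\gamma_t)=(\hat f_t,0),& R_t=W_t(Y_{t+h}-\hat f_t),&\text{if }s_e>s_\mu.
\end{array}
\]
Then replace $v$ by $v+\alpha R_t\Phi(X_t)$.
\item At every date put $\hat g_t^{(d)}=\hat\mu_t+W_t\hat\gamma_t(Y_{t+h}-\hat\mu_t)$.
\end{enumerate}
\end{procedure}

No two attempts share a block, which determines $N\asymp mL^3$. Step 2 estimates $1/\pi$ by a geometric series with independent factors, because taking a reciprocal would add too much bias. Step 3 learns only the rougher nuisance function. It works because a bounded gradient descent iterate forces the residuals to be nearly orthogonal to the features, a fact emphasized by Angelopoulos et al.\ (2025). The use of predictable weights against feedback bias appears in Deshpande et al.\ (2018).

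\begin{theorem}\label{thm:independent}
Let $\sigma_+\le1/2$. Suppose that the evaluation stretch and the training blocks are mutually independent stretches of a law in $\PP$. Then, summing over the evaluation dates,
\[
\sum_t\big(\hat g_t^{(d)}-g_t^{(d)}\big)=o_p(\sqrt T)+O_p(L^CT^{1-\kappa}).
\]
\end{theorem}

Mixing enters the proof through a single estimate. Up to logarithms, an attempt with $K$ cubes fails at a fraction at most $(K/T)^{\phi/(1+\phi)}$ of the dates. Dates matched at about that resolution thus contribute a bias of order $(K/T)^{\phi/(1+\phi)}K^{-\sigma_+-\sigma_-}$. The values $K=T$ and $K=K_*$ give the two terms of $\kappa$. Below $K_*$, gradient descent takes over.

\subsection{The estimator with one stochastic process}
Split the sample into halves. For the first half take the training blocks from the last quarter of the sample, and for the second half take them from the first quarter. Leave $n$ dates between successive blocks. Apply Procedure \ref{proc:nuisance} to both halves and both arms, and set
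\[
\hat\theta=\frac1T\sum_{t=1}^T\big(\hat g_t^{(1)}-\hat g_t^{(0)}\big).
\]
Any smoothness exponent above $p/2$ is replaced by $p/2$ in the construction. The number of arithmetic operations is polynomial in $T$.

\begin{theorem}\label{thm:single}
Let Assumptions \ref{ass:exo}--\ref{ass:mix} hold.
\begin{enumerate}
\item If \eqref{eq:frontier} holds, then $\sqrt T(\hat\theta-\tilde\theta)=o_p(1)$ on $\PP$.
\item Otherwise $\hat\theta-\theta_T=O_p(L^CT^{-\kappa})$ on $\PP$, and $\hat\theta-\theta_0=O_p(L^CT^{-\kappa})$ on $\PP_0$.
\end{enumerate}
\end{theorem}

In the first case $\hat\theta$ inherits the limit laws of the oracle. In particular, under Assumption 3 of BW, $\sqrt T(\hat\theta-\theta_0)$ has the normal limit in their Theorem 2.

\subsection{Variance estimation and inference}
Clip $\hat\mu_t$ to $[-1,1]$ and $\hat\gamma_t$ to $[1,1/\eta]$. With the clipped values for the arm $d=D_t$, put
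\[
\hat\xi_t=(2D_t-1)\hat\gamma_t(Y_{t+h}-\hat\mu_t),\qquad
\widehat V=\max\Big\{0,\ \frac1T\sum_{|s-t|\le h}\hat\xi_s\hat\xi_t\Big\}.
\]

\begin{theorem}\label{thm:variance}
We have $\widehat V-V=o_p(1)$ on $\PP$. If \eqref{eq:frontier} holds, then for all $z,v_0>0$, uniformly over laws in $\PP$ with $V\ge v_0$,
\[
\Pr\Big(|\hat\theta-\theta_T|\le z\sqrt{\widehat V/T}\Big)\to\Pr\big(|\mathcal N(0,1)|\le z\big).
\]
\end{theorem}

No bandwidth has to be chosen, because $\xi_t$ is uncorrelated beyond lag $h$.

\section{A lower bound for all estimators}\label{sec:lower}
The exponent in Theorem \ref{thm:single} cannot be improved.

\begin{theorem}\label{thm:lower}
For every $\delta>0$,
\[
\liminf_{T\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\PP_0}\ P\big(|\check\theta-\theta_T|>T^{-\kappa-\delta}\big)\ge\frac12,
\]
where the infimum is over all estimators, including randomized ones. The same holds with $\theta_0$ in place of $\theta_T$. Hence no uniformly $\sqrt T$-consistent estimator exists if $\sigma_++\min(\phi,1)\sigma_-<1/2$.
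\end{theorem}

The least favorable processes are functions of stationary Markov chains with finitely many states. Occasionally the process enters a small cube and stays for $H$ periods. Assumption \ref{ass:mix} allows such spells to fill a fraction $H^{-\phi}$ of the time.

Repeated observations in one cube would ordinarily reveal local confounding. Here, however, one control moves with the accumulated treatments and outcomes of the spell, much as a market forecast would. This makes the likelihood of the whole spell \emph{linear} in the local confounding parameter, like the likelihood of a single observation. The impulse response is \emph{quadratic} in that parameter.

Finally, we hide the information in repeated spells by matching moments of the unknown visit frequencies. This last device is borrowed from functional estimation on large alphabets (Wu and Yang, 2016; Zeng et al., 2024).

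\section{Comparison to double machine learning}\label{sec:comparison}
The best uniform rate for an $s$-smooth regression function is $T^{-s/(2s+p)}$, even with independent data. The product condition of DML can therefore hold uniformly on $\PP$ only if $\sigma_+\sigma_->1/4$. That inequality implies \eqref{eq:frontier} for every $\phi>0$. Three cases illustrate the difference.
\begin{enumerate}
\item[(i)] \emph{Summable mixing.} For $\phi>1$, and also at $\phi=1$, the condition is $s_\mu+s_e>p/2$. This is the threshold for independent data. It is attained with lagged outcomes among the controls and without any density assumption.
\item[(ii)] \emph{Long memory.} For $\phi<1$, the smoothness of the rougher function is discounted by the factor $\phi$. With four controls, equal smoothness and $\phi=1/2$, the threshold is $s=4/3$. It is $s=1$ for independent data and $s=2$ for the product condition.
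\item[(iii)] \emph{Below the frontier.} Dependence lowers the minimax exponent exactly when $\sigma_++\sigma_->\phi/(1+\phi)$. For rougher functions the exponent is $\sigma_++\sigma_-$, whatever the value of $\phi$.
\end{enumerate}

Our assumptions do not contain those of BW. They allow unbounded outcomes and general learners, and they work with strong mixing. Theorem \ref{thm:lower} applies to strong mixing as well, since that class is larger, but Theorem \ref{thm:single} uses $\beta$-mixing. Our estimator also takes $(s_\mu,s_e,\phi)$ as given. Its logarithmic factors were chosen to simplify the proof and are far too large for macroeconomic samples.

\section{Conclusion}\label{sec:conclusion}
Long memory does not rule out nonparametric IRF inference at the parametric rate. It raises the smoothness that is required, and \eqref{eq:frontier} gives the exact amount. On the frontier itself we obtain the exponent $1/2$, but we do not decide whether equivalence with the oracle is possible there. Adaptation to unknown $(s_\mu,s_e,\phi)$ is also open, as is the frontier when the controls are known to have a regular density.

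\appendix
\section*{Proofs}
We use four standard facts.
\begin{enumerate}
\item[(F1)] The joint law of $N$ stretches at mutual distance at least $k$ is within $N\beta(k)$ of the product law in total variation. On an enlarged space there are independent copies of the stretches, each differing from its original with probability at most $\beta(k)$ (Berbee, 1979; Doukhan et al., 1995).
\item[(F2)] Functions bounded by one of two stretches at distance at least $k$ have covariance at most $4\beta(k)$ in absolute value.
\item[(F3)] The sets $\{f\ge1\}$, with $f$ a polynomial of degree at most $p$, cut out at most $(n+1)^C$ subsets of $n$ points. This is Sauer's lemma.
\item[(F4)] If a martingale difference array is bounded by constants tending to zero, and its sum of squares tends to one in probability, then its sum tends to $\mathcal N(0,1)$ (McLeish, 1974).
\end{enumerate}

Put $u_t=W_t-\pi_t$ and $\epsilon_t=W_t(Y_{t+h}-\mu_t)$. If $c_t$ is bounded and $\G_t$-measurable, then $\sum c_tu_t$ and $\sum c_t\epsilon_t$ have mean zero, and
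\begin{equation}\label{eq:mart}
\E\Big(\sum_tc_tu_t\Big)^2\le\sum_t\E c_t^2,\qquad
\E\Big(\sum_tc_t\epsilon_t\Big)^2\le4(h+1)\sum_t\E c_t^2.
\end{equation}
In the second sum $c_t$ may also depend on $D_t$. Indeed, $\epsilon_t$ is $\G_{t+h+1}$-measurable, so its terms are martingale differences within each residue class modulo $h+1$.

With independent stretches, we apply \eqref{eq:mart} to one stretch at a time. Then $\G_t$ stands for the $\sigma$-field generated by the other stretches, all the $\vartheta$'s, and the variables $X_u$ ($u\le t$), $D_u$ ($u<t$) and $Y_{u+h}$ ($u+h<t$) of the stretch itself. Assumption \ref{ass:exo} still holds for this $\sigma$-field, by independence and iterated expectations.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
The first claim follows from \eqref{eq:mart}. For the second, divide the dates into intervals of length $\lceil L\rceil$ separated by gaps of $h$ dates. The $O(T/L)$ omitted dates contribute $o_p(\sqrt T)$ by \eqref{eq:mart}. The sums $\Xi_i$ of $\xi_t$ over the intervals are martingale differences bounded by $CL$. The variable $T^{-1}\sum_i\Xi_i^2$ has mean $V+o(1)$. By (F2) its variance is at most $CL^4T^{-1}(1+\sum_{k\le T}\beta(k))=o(1)$. Now apply (F4).
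\end{proof}

The next four lemmas are in the setting of Theorem \ref{thm:independent}. The first says that two independent stretches visit the same regions comparably often.

\begin{lemma}\label{lem:compare}
Let $N_1(S)$ and $N_2(S)$ count the controls in $S$ in two independent stretches of length $n$. For a level with $K\le n$ cubes, let $\Delta_Q$ be the maximum of $N_1(S)-3N_2(S)$ over the sets $S=\{x\in Q:f(x)\ge1\}$, with $f$ a polynomial of degree at most $p$. Then $\Delta_Q\ge0$ and
\[
\E\sum_Q\Delta_Q\le CLn(K/n)^{\phi/(1+\phi)}.
\]
\end{lemma}

\begin{proof}
Taking $f=0$ gives $\Delta_Q\ge0$. Cut both stretches into pieces of length $k$, the last possibly shorter. It suffices to treat the odd and the even pieces separately. By (F1), replace the odd pieces of each stretch by independent copies, independently for the two stretches. Each changed control belongs to one cube, so the replacement costs at most $4n\beta(k)$ in $\E\sum_Q\Delta_Q$.

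Let $a_i,b_i\in[0,k]$ be the counts of $S$ in the $i$th pair of copies. Swapping the members of each pair according to independent fair signs $\varsigma_i$ preserves the joint law of all copies. It turns $\sum_i(a_i-3b_i)$ into
\[
F_S=2\sum_i\varsigma_i(a_i-b_i)-\sum_i(a_i+b_i).
\]
Since $(a_i-b_i)^2\le k(a_i+b_i)$, we have $\E_\varsigma\exp\{F_S/(2k)\}\le1$. By (F3) and Jensen's inequality, $\E_\varsigma\max_SF_S\le CkL$ for each cube. The even pieces are treated alike, and therefore
\[
\E\sum_Q\Delta_Q\le C\big(n\beta(k)+kKL\big).
\]
Take $k=\lceil(n/K)^{1/(1+\phi)}\rceil$.
\end{proof}

\begin{lemma}\label{lem:fail}
For an attempt of either type at a level with $K\le T$ cubes, the expected number of evaluation dates at which it fails is at most $L^CT(K/T)^{\phi/(1+\phi)}$.
\end{lemma}

\begin{proof}
As $n\ge T/L^C$, the claim is trivial if $K>n$. Let $K\le n$ and consider one evaluation block. Suppose that the attempt for date $t$ opens a training block while holding the list $U$, so that $\lev_U(X_t)>q$. Put $S=\{x\in Q:\lev_U(x)\ge1\}$, which is a set of the form used in Lemma \ref{lem:compare}.

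We claim that $S$ contains at least $i_t$ controls of the evaluation block. It contains $X_t$. Let $i<i_t$, and let $U_i$ be the $i$th rank list just before date $t$. If no control in $U_i$ belonged to $S$, each would satisfy $\psi_Q\psi_Q'\preceq G_U$. Hence $G_{U_i}\preceq(1+|U_i|)G_U\preceq qG_U$, and
\[
\lev_U(X_t)\le q\,\lev_{U_i}(X_t)<q,
\]
a contradiction. The rank lists are disjoint, so the claim follows.

Let $\bar\Delta_Q$ be the sum of the $q$ variables $\Delta_Q$ that compare the evaluation block with the attempt's training blocks. Lemma \ref{lem:compare} applies to a shorter last block too, since shortening only lowers $N_1$. Fewer than $q$ dates share a rank in a cube. So at most $q(2\bar\Delta_Q+L^2)$ dates in $Q$ have $i_t\le2\bar\Delta_Q+L^2$.

At every other date, $i_t>L^2$ and each opened block visits its set $S$ at least $(i_t-\bar\Delta_Q)/3\ge i_t/6$ times. The set $S$ is independent of the opened block. When $i_t>L^2$, each successive visit is visible and has $W_s=1$ with conditional probability at least $\eta L^2/i_t$. The probability that the block makes at least $i_t/6$ visits and none is selected is thus at most $e^{-\eta L^2/6}$.

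The expected number of failures in the evaluation block is consequently at most
\[
2q\,\E\sum_Q\bar\Delta_Q+qL^2K+nqe^{-\eta L^2/6}\le L^Cn(K/T)^{\phi/(1+\phi)}.
\]
Sum over the $O(T/n)$ evaluation blocks.
\end{proof}

Write $\E^*$ for expectation given the evaluation stretch. Given that stretch, all attempts are independent, and attempts of the same type and level are identically distributed. Let $x$ be the conditional probability that an attempt of a given type at level $j_*$ succeeds for date $t$. The probability that $t$ is covered while a given replicate of that type has no success is at most $x^r(1-x)^r\le4^{-r}\le T^{-4}$. By a union bound, every replicate succeeds at every covered date with probability $1-o(1)$.

We may therefore adopt the following convention in the analysis: a replicate with no success returns the true value, $\pi_t$ or $\mu_t$. We also regard the quantities in step 2 of Procedure \ref{proc:nuisance} as defined at all dates.

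\begin{lemma}\label{lem:match}
Let $\bar f_t$ be an average of $m$ replicates of type $f\in\{\pi,\mu\}$. Then $\bar f_t-f_t=A_t+M_t$, where:
\begin{enumerate}
\item $|A_t|\le L^{-6}$ and $\E^*(\bar f_t-f_t)^2\le CL^{-11}$.
\item If the variables $c_t$ are independent of these replicates given the evaluation stretch, then $\E(\sum_tc_tM_t)^2\le CL^{10}\sum_t\E c_t^2$.
\item For an average of each type, $\sum_t\E|A_t^\mu A_t^\pi|\le L^CT^{1-\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one replicate. Let $w_{ts}$ be the weights of its first successful attempt, and zero for all other $s$. Let $\ell_t$ be the side length of that attempt's cubes. The error of the replicate is the sum of
\[
A_t^\circ=\sum_sw_{ts}f_s-f_t\qquad\text{and}\qquad M_t^\circ=\sum_sw_{ts}\zeta_s,
\]
where $\zeta_s=u_s$ for type $\pi$ and $\zeta_s=\epsilon_s$ for type $\mu$. If no attempt succeeds, put $\ell_t=A_t^\circ=M_t^\circ=0$. Define $A_t$ and $M_t$ by averaging over the $m$ replicates.

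On success, $\sum_sw_{ts}^2\le\lev_U(X_t)\le q$, and so $\sum_s|w_{ts}|\le q$. Moreover,
\[
\Big\|\psi_Q(X_t)-\sum_sw_{ts}\psi_Q(X_s)\Big\|=T^{-1}\|G_U^{-1}\psi_Q(X_t)\|\le\sqrt{q/T}.
\]
Let $s_f$ be the smoothness of $f$. On $Q$, the Taylor polynomial of $f$ has bounded coefficients in the basis $\psi_Q$ and error at most $C\ell_t^{s_f}$. Also $\ell_t^{s_f}\ge T^{-1/2}$, because $s_f\le p/2$. Hence
\begin{equation}\label{eq:A}
|A_t^\circ|\le Cq\,\ell_t^{s_f}\le CqK_*^{-\sigma_-}\le L^{-6}.
\end{equation}

For the noise, fix a training block of the replicate. Condition on all other stretches and on the $\vartheta$'s. Whether its date $s$ is selected for $t$ is determined by the block's controls up to $s$ and, for type $\mu$, its treatments up to $s$. If $s$ is selected, the rest of the computation for $t$ uses this block only through $X_s$. So $w_{ts}$ is an admissible coefficient in \eqref{eq:mart}. In particular $\E^*M_t^\circ=0$. Since $|M_t^\circ|\le2q$, we get $\E^*M_t^2\le4q^2/m$, which completes part 1.

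For part 2, condition on the evaluation stretch and on the $c_t$. Let $n_s$ count the evaluation dates to which $s$ is visible and whose controls share a cube with $X_s$. In one evaluation block and one cube, $\sum_t1/i_t\le q(1+L)$. There are at most $CN$ evaluation blocks. Given all the stretches, $n_s$ is therefore a sum of independent Bernoulli variables with mean at most $CNL^4\le CmL^7$. Chernoff's bound gives $\E^*\max_sn_s\le CmL^7$.

A replicate has at most $CL^2$ blocks. Applying \eqref{eq:mart} in each block, and the Cauchy--Schwarz inequality first across blocks and then across $t$, yields conditionally
\[
\E\Big(\sum_tc_tM_t^\circ\Big)^2\le CL^2\,\E\sum_s\Big(\sum_tc_tw_{ts}\Big)^2
\le CL^2q\,\E\big[\max_sn_s\big]\sum_tc_t^2\le CmL^{10}\sum_tc_t^2.
\]
These sums are conditionally independent and centered across replicates. Averaging divides the bound by $m$.

For part 3, the event $\ell_t=2^{-j}$ with $j<j^*$ implies that the attempt at level $j+1$ failed. By Lemma \ref{lem:fail},
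\[
\sum_t\E\,\ell_t^{s_\mu+s_e}\le CT^{1-\sigma_+-\sigma_-}+L^CT\sum_{j=j_*}^{j^*-1}(K_j/T)^{\phi/(1+\phi)}K_j^{-\sigma_+-\sigma_-}.
\]
The summand is monotone in $K_j$. At $K_j\asymp T$ it is of order $T^{-\sigma_+-\sigma_-}$. At $K_*$ it is of order $K_*^{-\sigma_+-(1+2\phi)\sigma_-}$, because
\begin{equation}\label{eq:Kstar}
T\asymp K_*^{1+2(1+\phi)\sigma_-},\qquad (K_*/T)^{\phi/(1+\phi)}\asymp K_*^{-2\phi\sigma_-}.
\end{equation}
So $\sum_t\E\,\ell_t^{s_\mu+s_e}\le L^CT^{1-\kappa}$. Part 3 follows from \eqref{eq:A} and the inequality $x^{s_\mu}y^{s_e}\le x^{s_\mu+s_e}+y^{s_\mu+s_e}$.
\end{proof}

\begin{lemma}\label{lem:sgd}
The expected number $\bar U$ of uncovered dates is $o(T)$, and
\[
\E\Big|\sum_{t\ \mathrm{uncovered}}\big(\hat g_t^{(d)}-g_t^{(d)}\big)\Big|\le o(\sqrt T)+L^CT^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
Write $K=K_*$. Lemma \ref{lem:fail} and \eqref{eq:Kstar} give
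\[
\bar U\le L^CK^{1+2\sigma_-}=L^CK/\alpha=o(T).
\]
Fix a residue class. All sums below run over its uncovered dates. Both the event that $t$ is uncovered and the iterate used at date $t$ are $\G_t$-measurable.

If $s_e\le s_\mu$, put $(f^-,f^+,\zeta_t,\zeta_t')=(\gamma,\mu,-\gamma_tu_t,\epsilon_t)$. Otherwise put $(f^-,f^+,\zeta_t,\zeta'_t)=(\mu,\gamma,\epsilon_t,-\gamma_tu_t)$. By overlap, $\gamma$ is $s_e$-smooth with a larger constant. Let $E_t=f_t^--\hat f_t$. Substitution shows, in both cases, that
\begin{equation}\label{eq:sgd}
R_t=\zeta_t+W_tE_t,\qquad \hat g_t^{(d)}-g_t^{(d)}=-E_t\zeta_t'-f_t^+R_t.
\end{equation}

Telescope the piecewise Taylor approximations of $f^\pm$ over the levels $0,\dots,j_*$. On a cube of level $j$, the increment is a polynomial bounded by $CK_j^{-\sigma_\pm}$, so its coefficients obey the same bound. As $\sigma_\pm\le1/2$, this gives vectors $v_\pm$ with
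\[
\sup_x|f^\pm(x)-v_\pm'\Phi(x)|\le CK^{-\sigma_\pm},\qquad
\|v_\pm\|^2\le C\sum_{j\le j_*}K_j^{1-2\sigma_\pm}\le CLK^{1-2\sigma_\pm}.
\]
Also $\|\Phi\|^2\le CL$. Put $b_t=f_t^--v_-'\Phi(X_t)$, so that $b_t^2\le C\alpha$. Given $\G_t$, the expected change of $\|v-v_-\|^2$ in an update is at most
\[
2\alpha\pi_tE_t(b_t-E_t)+CL\alpha^2(1+E_t^2)\le-\tfrac{\eta}{2}\alpha E_t^2+CL\alpha^2,
\]
since $L\alpha\to0$. Summing, the final iterate $v_{\rm end}$ satisfies
\[
\E\|v_{\rm end}-v_-\|^2+\tfrac\eta2\alpha\,\E\sum E_t^2\le\|v_-\|^2+CL\alpha^2\bar U\le L^CK\alpha.
\]
Thus $\E\sum E_t^2\le L^CK$ and $\E\|v_{\rm end}\|^2\le L^CK\alpha$. By \eqref{eq:mart}, $\E|\sum E_t\zeta_t'|\le L^C\sqrt K=o(\sqrt T)$.

For the remaining term in \eqref{eq:sgd}, the update rule gives $\sum R_t\Phi(X_t)=v_{\rm end}/\alpha$. Hence
\[
\sum f_t^+R_t=\frac{v_+'v_{\rm end}}{\alpha}+\sum\big(f_t^+-v_+'\Phi(X_t)\big)(\zeta_t+W_tE_t).
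\]
By \eqref{eq:mart} and the Cauchy--Schwarz inequality, its expected absolute value is at most
\[
L^CK^{1/2-\sigma_+}\sqrt{K/\alpha}+C\sqrt{\bar U}+L^CK^{-\sigma_+}\sqrt{\bar UK}
\le L^CK^{1+\sigma_--\sigma_+}+o(\sqrt T).
\]
Finally, $K^{1+\sigma_--\sigma_+}\asymp TK^{-\sigma_+-(1+2\phi)\sigma_-}\le CT^{1-\kappa}$ by \eqref{eq:Kstar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:independent}]
By Lemma \ref{lem:sgd}, only the covered dates remain. Let $\chi_t$ indicate that $t$ is covered, and let $\hat\mu_t,\hat\gamma_t$ denote the quantities of step 2. All three are $\G_t$-measurable. At a covered date,
\begin{equation}\label{eq:decomp}
\hat g_t^{(d)}-g_t^{(d)}=(\hat\gamma_t-\gamma_t)\epsilon_t-\hat\gamma_t(\hat\mu_t-\mu_t)u_t+(\hat\mu_t-\mu_t)(1-\pi_t\hat\gamma_t).
\end{equation}
Since $\sum_{i=1}^rP_{i-1,t}\hat\pi_{it}=1-P_{rt}$, we have
\begin{equation}\label{eq:series}
1-\pi_t\hat\gamma_t=P_{rt}+\sum_{i=1}^rP_{i-1,t}(\hat\pi_{it}-\pi_t).
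\end{equation}
Part 1 of Lemma \ref{lem:match} and conditional independence give $\E^*P_{it}^2\le(1-\eta/2)^{2i}$. In particular $\E^*P_{rt}^2\le T^{-2}$. Minkowski's inequality in \eqref{eq:series}, and conditional independence once more, then give
\begin{equation}\label{eq:consistent}
\E^*(\hat\gamma_t-\gamma_t)^2\le CL^{-11},\qquad \E^*\big[\hat\gamma_t^2(\hat\mu_t-\mu_t)^2\big]\le CL^{-11}.
\end{equation}
By \eqref{eq:mart}, the first two terms of \eqref{eq:decomp} sum to $o_p(\sqrt T)$ over the covered dates.

Write $\hat\mu_t-\mu_t=A_t+M_t$ and $\hat\pi_{it}-\pi_t=A_{it}+M_{it}$, as in Lemma \ref{lem:match}. By \eqref{eq:series}, the third term sums to
\[
\sum_t\chi_t(1-\pi_t\hat\gamma_t)M_t+\sum_t\chi_tA_tP_{rt}
+\sum_{i=1}^r\sum_t\chi_tA_tP_{i-1,t}M_{it}
+\sum_{i=1}^r\sum_t\chi_tA_tP_{i-1,t}A_{it}.
\]
In the first and third sums, the coefficient of each noise term is built from the evaluation stretch and from other attempts. Part 2 of Lemma \ref{lem:match} therefore applies. The first sum has second moment at most $CL^{10}\,TL^{-11}=o(T)$. The third has $L_2$-norm at most
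\[
CL^5\sqrt T\,L^{-6}\sum_i(1-\eta/2)^{i-1}=o(\sqrt T).
\]
The second sum has expected absolute value at most one. By conditional independence and part 3 of Lemma \ref{lem:match}, the fourth has expected absolute value at most
\[
\sum_i(1-\eta/2)^{i-1}\sum_t\E|A_tA_{it}|\le L^CT^{1-\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Lowering a smoothness exponent preserves Assumption \ref{ass:smooth}, with a larger constant. If $\sigma_+>1/2$, the lowered exponents have $\sigma_+=1/2$ and still satisfy \eqref{eq:frontier}. So we may assume $\sigma_+\le1/2$.

For each half, the evaluation stretch and the $N$ training blocks are at mutual distance at least $n$. By (F1), their joint law is within $(N+1)\beta(n)\le L^CT^{-\phi}$ of the product law. The conclusion of Theorem \ref{thm:independent} thus holds for each half and each arm, and
\[
\hat\theta-\tilde\theta=o_p(T^{-1/2})+O_p(L^CT^{-\kappa}).
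\]
The second entry of the minimum in \eqref{eq:kappa} exceeds $1/2$ exactly when $\sigma_++\phi\sigma_->1/2$. So $\kappa>1/2$ is equivalent to \eqref{eq:frontier}, which proves part 1. Part 2 follows from Theorem \ref{thm:oracle} and the definition of $\PP_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
By (F2) and Chebyshev's inequality, $T^{-1}\sum_{|s-t|\le h}\xi_s\xi_t=V+o_p(1)$. As $\xi_t$ and $\hat\xi_t$ are bounded, replacing one by the other changes this average by at most $CT^{-1}\sum_t|\hat\xi_t-\xi_t|$. Pass to independent stretches as in the previous proof. Covered dates contribute $o_p(1)$ by Lemma \ref{lem:match} and \eqref{eq:consistent}. Uncovered dates number $o_p(T)$ by Lemma \ref{lem:sgd}. The coverage claim now follows from Theorems \ref{thm:oracle} and \ref{thm:single}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Constants in this proof may depend on $\delta$.

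\emph{Step 1: parameters.} If $\kappa=\sigma_++\sigma_-$, put $K_0=T$ and $H=1$. Otherwise put $K_0=T^{1/(1+2(1+\phi)\sigma_-)}$ and $H=\lceil K_0^{2\sigma_-}\rceil$. In both cases
\[
TH^{-1-\phi}\asymp K_0,\qquad HK_0^{-2\sigma_-}\le2,\qquad H^{-\phi}K_0^{-\sigma_+-\sigma_-}\asymp T^{-\kappa}.
\]
Let $\delta'=\delta/(2\sigma_++2\sigma_-)$. Partition $[0,1]^p$ into $K\asymp K_0T^{\delta'}$ cubes of side $\ell=K^{-1/p}$, with centers $x_c$. Put
\[
a=\ell^{s_e}/L,\qquad b=\ell^{s_\mu}/L,\qquad \rho=H^{-1-\phi}/L.
\]
Then
\begin{equation}\label{eq:orders}
H(a^2+b^2)\to0,\quad \rho H\to0,\quad \rho T\to\infty,\quad ab\rho H\asymp T^{-\kappa-\delta/2}L^{-3}.
\end{equation}

\emph{Step 2: nuisance functions.} Give cube $c$ a weight $\omega_c\in[1,2]$ and a sign $\varsigma_c$, and put $\lambda_c=\varsigma_c/\omega_c$. Let $\Psi$ be an infinitely differentiable function with values in $[0,1]$, supported inside $(-1/2,1/2)^p$ and equal to one on $[-1/4,1/4]^p$. For $x=x_c+\ell y$ in cube $c$, define
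\[
2e_0(x)-1=\frac{a\lambda_c\Psi(y)}{1+\lambda_cy_1},\qquad
\mu_0(d,x)=\frac{b\lambda_c\Psi(y)}{1+\lambda_c\{y_1+a(2d-1)\}}.
\]
Apart from the factors $a$ and $b$, the right-hand sides have uniformly bounded derivatives of each order in $y$. They vanish near the boundary of the cube. Assumption \ref{ass:smooth} and overlap therefore hold for large $T$.

\emph{Step 3: the process.} Concatenate independent, identically distributed epochs, and take the stationary version. An epoch is a \emph{spell} in cube $c$ with probability $\rho\omega_c/K$, and is \emph{idle} otherwise. Write $S_t=2D_t-1$. An idle epoch lasts one period, in which $X_t=0$ and $S_t,Y_{t+h}$ are independent fair signs.

A spell lasts $H$ periods and carries a state $z$ that starts at zero. While $|z|\le1/4$, set $X_t=x_c+\ell(z,0,\dots,0)$. Draw $D_t$ with mean $e_0(X_t)$, then draw $Y_{t+h}\in\{-1,1\}$ with mean $\mu_0(D_t,X_t)$. Replace $z$ by
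\[
z'=z+aS_t+bY_{t+h}.
\]
Once $|z|>1/4$, the state is frozen and the remaining periods of the spell are generated like idle ones. Assumption \ref{ass:exo} holds, since $\G_t$ is contained in the $\sigma$-field generated by $X_t$ and $(Z_u)_{u<t}$.

Relative to fair signs, the density of $(S_t,Y_{t+h})$ in an active period is
\[
\Big(1+\frac{a\lambda_cS_t}{1+\lambda_cz}\Big)\Big(1+\frac{b\lambda_cY_{t+h}}{1+\lambda_c(z+aS_t)}\Big)=\frac{1+\lambda_cz'}{1+\lambda_cz}.
\]
The product over the spell telescopes. The $2H$ signs of a spell therefore have density
\begin{equation}\label{eq:linear}
1+\lambda_cz_{\rm end},
\end{equation}
where $z_{\rm end}\in[-1/2,1/2]$ is the final state. Both $z_{\rm end}$ and the controls are functions of $c$ and these signs that do not involve $(\omega,\varsigma)$.

\emph{Step 4: mixing.} After each period, record a renewal state if an epoch has just ended. Otherwise record the cube, $z$ and the remaining time. This is a Markov chain, and later observations depend on the past only through its state. Put $\bar\rho=2\rho H$. The stationary probability of not being in the renewal state is at most $\bar\rho$. From any state, the chain is in the renewal state $H$ periods later with probability at least $(1-2\rho)^H\ge1-\bar\rho$.

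Two independent stationary states differ with probability at most $2\bar\rho$, and every $H$ steps contract total variation by the factor $\bar\rho$. Hence
\[
\beta(k)\le2\bar\rho^{\lceil k/H\rceil}\le 8L^{-1}H^{-\phi}2^{-k/H}\le Bk^{-\phi}\qquad\text{for all }k\ge1,
\]
and $\sum_k\beta(k)\le C\rho H^2$.

\emph{Step 5: the impulse response.} In an active period,
\[
\tau(X_t)=-\frac{2ab\lambda_c^2}{(1+\lambda_cz)^2-a^2\lambda_c^2},
\]
and $\tau(X_t)=0$ otherwise. Under fair signs $z$ is a martingale with final variance at most $H(a^2+b^2)$. By Doob's inequality, \eqref{eq:orders} and \eqref{eq:linear}, the maximum of $|z|$ over a spell tends to zero in probability, uniformly in $\lambda_c$. The expected sum of $\tau(X_t)$ over a spell is thus $-2ab\lambda_c^2H(1+o(1))$. The expected length of an epoch tends to one, and $\omega_c\lambda_c^2=1/\omega_c$. The renewal-reward formula gives, uniformly in $(\omega,\varsigma)$,
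\begin{equation}\label{eq:theta}
\theta_0=-2ab\rho H\Big(\frac1K\sum_c\frac1{\omega_c}+o(1)\Big).
\end{equation}
The variable $\tau(X_t)$ is bounded by $Cab$ and is nonzero with probability at most $\bar\rho$. By (F2), $T\,\Var(\theta_T)\le C(ab)^2\rho H^2\to0$, so the law belongs to $\PP_0$. Since $\rho T\to\infty$, the same bound shows that $\theta_T-\theta_0=o_p(ab\rho H)$.

\emph{Step 6: two priors.} Fix an integer $J>1/\delta'$. Under prior $i\in\{0,1\}$ all weights and signs are independent, the signs are fair, and
\[
\Pr\Big(\omega_c=1+\frac{l}{J+1}\Big)=2^{-J}\binom{J+1}{l},\qquad 0\le l\le J+1,\quad l\equiv i\pmod 2.
\]
The difference between the two expectations of a function of $\omega_c$ is a nonzero multiple of its finite difference of order $J+1$. So the first $J$ moments of $\omega_c$ agree, while the two means of $1/\omega_c$ are distinct constants. By \eqref{eq:theta} and the law of large numbers, $\theta_0/(ab\rho H)$ converges in probability to different limits under the two priors. So does $\theta_T/(ab\rho H)$.

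\emph{Step 7: the priors cannot be distinguished.} The sample starts at a renewal with probability at least $1-\bar\rho$. Up to $o(1)$ in total variation, it is therefore a fixed function of $T$ independent epochs. It suffices to compare the laws of a Poisson$(2T)$ number of epochs, since this number exceeds $T$ with probability tending to one and their order is uniformly random.

Given $(\omega,\varsigma)$, the idle epochs and the spells in the different cubes form independent Poisson processes. The idle count has mean $2T(1-\rho K^{-1}\sum_c\omega_c)$. Poisson laws with means $x$ and $y$ are within $|\sqrt x-\sqrt y|$ in total variation. Replacing $K^{-1}\sum_c\omega_c$ in this mean by its common prior expectation thus costs at most $C\rho\sqrt{T/K}=o(1)$. After this replacement the idle epochs have the same law under both priors, and the cubes are independent.

Put $\upsilon=2T\rho/K\le CT^{-\delta'}$. By \eqref{eq:linear}, the event that cube $c$ has $k$ spells, with given signs and final states $z_1,\dots,z_k$, has density
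\[
e^{-\upsilon\omega_c}\,\frac{\upsilon^k}{k!}\prod_{l=1}^k(\omega_c+\varsigma_cz_l)
\]
relative to fair signs. The values $k>J$ have total probability $O(\upsilon^{J+1})$. For $k\le J$, expand the exponential to order $J-k$, with an overall error $O(\upsilon^{J+1})$. What remains is a polynomial of degree at most $J$ in $\omega_c$, which has the same mean under both priors. The two laws for one cube thus differ by $O(\upsilon^{J+1})$ in total variation. Over all cubes the distance is at most
\[
CK\upsilon^{J+1}\le CT^{1-J\delta'}\to0.
\]

By \eqref{eq:orders}, $T^{-\kappa-\delta}=o(ab\rho H)$. Given any estimator, decide between the priors by comparing $\check\theta/(ab\rho H)$ with the midpoint of the two limits in Step 6. Outside an event of vanishing probability, this test is correct whenever the estimation error is at most $T^{-\kappa-\delta}$. Its two error probabilities sum to at least $1-o(1)$. Under one of the priors, the estimation error therefore exceeds $T^{-\kappa-\delta}$ with probability at least $1/2-o(1)$.
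\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Angelopoulos, A. N., Jordan, M. I., \& Tibshirani, R. J. (2025). Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330.

Ballinari, D., \& Wehrli, A. (2024). Semiparametric inference for impulse response functions using double/debiased machine learning. arXiv:2411.10009.

Berbee, H. C. P. (1979). \emph{Random walks with stationary increments and renewal theory}. Mathematisch Centrum.

Bouchaud, J.-P., Bonart, J., Donier, J., \& Gould, M. (2018). \emph{Trades, quotes and prices}. Cambridge University Press.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., \& Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.

Ciganovic, M., D'Amario, F., \& Tancioni, M. (2026). Double machine learning for time series. arXiv:2603.10999.

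Deb, N., \& Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

Deshpande, Y., Mackey, L., Syrgkanis, V., \& Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{International Conference on Machine Learning}.

Doukhan, P., Massart, P., \& Rio, E. (1995). Invariance principles for absolutely regular empirical processes. \emph{Annales de l'Institut Henri Poincar\'e B}, 31.

Gon\c{c}alves, S., Herrera, A. M., Kilian, L., Pesavento, E., \& Holban, I. K. (2026). Semiparametric local projections. arXiv:2606.13519.

Jord\`a, \`O. (2005). Estimation and inference of impulse responses by local projections. \emph{American Economic Review}, 95.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., \& Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

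Liu, L., Mukherjee, R., Newey, W. K., \& Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability}, 2.

Mikusheva, A., \& S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Montiel Olea, J. L., \& Plagborg-M{\o}ller, M. (2021). Local projection inference is simpler and more robust than you think. \emph{Econometrica}, 89.

Newey, W. K., \& Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica}, 49.

Rambachan, A., \& Shephard, N. (2021). When do common time series estimands have nonparametric causal meaning? Working paper.

Robins, J., Li, L., Tchetgen Tchetgen, E., \& van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2.

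Robins, J., Tchetgen Tchetgen, E., Li, L., \& van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.

Russo, D., \& Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. \emph{Advances in Neural Information Processing Systems}, 26.

Semenova, V., Goldman, M., Chernozhukov, V., \& Taddy, M. (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. \emph{Quantitative Economics}, 14.

van der Laan, L., Luedtke, A., \& Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

Wu, Y., \& Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62.

Yu, S., Chen, Y., Du, J.-H., \& Li, G. (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.

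Zeng, Z., Balakrishnan, S., Han, Y., \& Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\par}

\end{document}
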